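# Braess' Paradox in a Generalised Traffic Network with BPR Travel Times

Claude

*Autonomous unpublished manuscript*

## Abstract

For Braess' four-node network with linear travel times, the total flows at which the paradox occurs are known exactly, and they form at most one bounded interval. The functions used in transport planning, such as the Bureau of Public Roads (BPR) function, are not linear. This paper treats travel times $\alpha_i+\beta_if^p$ with arbitrary coefficients $\alpha_i\ge0$, $\beta_i>0$ and any common real exponent $p>0$. Necessary and sufficient conditions are given for the paradox to occur at a given total flow, and for it to occur at some total flow.

For $p\le1$, the paradox occupies at most one interval. For $p>1$, it occupies at most two, and two are attained for every such $p$. Thus the paradox can appear, vanish and return as demand grows. We also determine when it persists for all large demands. Finally, let each link be replaced by a path of roads that share a smooth, strictly increasing, unbounded volume-delay shape. Then a single interval is guaranteed only for the powers with $p\le1$, and an exponential shape allows arbitrarily many intervals.

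## 1. Introduction

Drivers in a congested network choose their routes independently, and each choice affects the travel times of the others. The standard description of the outcome is the user equilibrium, in which nobody can gain by changing route [1, 21]. Braess [2] discovered that an extra link can make every journey slower at equilibrium. Since demand varies, a planner needs to know the whole set of demands at which a proposed link is harmful.

For Braess' own network with linear travel times, this set is well understood. Frank [10] studied the critical range of flows, and Pas and Principio [18] gave explicit bounds in the symmetrical case. Zverovich and Avineri [23] gave necessary and sufficient conditions for arbitrary linear functions, and concluded that the paradox occurs in one range of demand. Zverovich [22, Theorem 2.6] showed that this range is non-empty exactly when three inequalities between the coefficients hold. His criterion is the basis of the recent work of Moreira and Zverovich [16]. Nagurney [17] gave conditions under which high demand removes the paradox. Larger networks with linear functions are considered by Verbree and Cherukuri [20] and by Lu and Miller [14].

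Less is known for non-linear functions. The conditions of Steinberg and Zangwill [19] and of Dafermos and Nagurney [7] need assumptions on which routes remain in use. Milchtaich [15] characterised the topologies that admit the paradox for some choice of functions. Calvert and Keady [4] showed that pure power laws with a common exponent are essentially the only laws that exclude it in physical networks. In traffic terms, these laws have zero free flow times. Colombo and Holden [5] constructed non-linear examples. D'Ambrosio [8] showed that the shape of the price of anarchy as a function of demand, established for linear functions in [6], can fail for quartic ones. The extension of the four-node analysis to non-linear functions was posed as a problem in [23]. To our knowledge, the set of paradoxical demands has not been described for general coefficients and any exponent other than 1.

In this paper, the problem is solved for BPR functions with a common exponent $p>0$. Section 2 introduces the model, and Section 3 describes the equilibria. Section 4 states the results, which contain the conditions of [23] and [22] as the case $p=1$. Three features of the linear theory fail for every $p>1$. The paradox may occur in two separate ranges of demand, it may persist for all large demands, and it does not require the Braess number $\beta_1\beta_5-\beta_2\beta_4$ to be positive. Nevertheless, there are never more than two ranges. Section 5 deals with symmetrical networks, larger networks and elastic demand, and gives a quartic example. The theorems are proved in Section 6.

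## 2. The Network Configuration and Notation

We follow the notation of [23]. The network $N^+$ has origin $a$, destination $d$ and five links
$$1=(a,b),\quad 2=(b,d),\quad 3=(b,c),\quad 4=(a,c),\quad 5=(c,d).$$
Deleting link 3 gives the network $N$. The three paths are $P_1=a-b-d$, $P_2=a-c-d$ and $P_3=a-b-c-d$.

In the generalised network of [23], each of the five links stands for a path of roads. The BPR function [3] of a road with capacity $\kappa$ is $t^0(1+\eta(f/\kappa)^p)$, the usual values being $\eta=0.15$ and $p=4$. Adding such functions along a path, we obtain
$$t_i(f)=\alpha_i+\beta_if^p,\qquad \alpha_i\ge0,\quad\beta_i>0,\qquad i=1,\dots,5. \tag{1}$$
Unless stated otherwise, the travel times are given by (1) with one exponent $p>0$. All traffic goes from $a$ to $d$. The fixed external flows allowed in [23] can be absorbed into the $\alpha_i$ when $p=1$, and they are not considered here.

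Multiple subscripts denote sums, e.g. $\beta_{135}=\beta_1+\beta_3+\beta_5$, and $u_+=\max\{u,0\}$. Put
$$\bar\alpha=\alpha_4-\alpha_{13},\qquad \hat\alpha=\alpha_2-\alpha_{35},\qquad \alpha=\alpha_{45}-\alpha_{12}=\bar\alpha-\hat\alpha,$$
$$\mathcal B=\beta_1\beta_5-\beta_2\beta_4,\qquad C_1=\bar\alpha\beta_5+\hat\alpha\beta_4,\qquad C_2=\hat\alpha\beta_1+\bar\alpha\beta_2 .$$
Here $\mathcal B$ is the first Braess number of [23]. Let $\rho_1=\beta_1/\beta_{12}$ and $\rho_2=\beta_5/\beta_{45}$. Then $\rho_1+\rho_2-1$ has the sign of $\mathcal B$. For $z\ge0$, define
$$\psi_j(z)=\big(\rho_j(1+z)^p+(1-\rho_j)z^p\big)^{1/p}-z,\qquad j=1,2.$$

Reversing all links exchanges the indices $1\leftrightarrow5$ and $2\leftrightarrow4$, and hence exchanges $\bar\alpha$ and $\hat\alpha$. It does not change the travel times at equilibria. We may therefore assume that
$$\bar\alpha\beta_{35}\le\hat\alpha\beta_{13}. \tag{2}$$
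Under (2), each of the inequalities $\bar\alpha>0$ and $C_1>0$ implies $\hat\alpha>0$.

Suppose that (2) holds and $C_1>0$. The function
$$K(z)=\frac{\beta_{13}-\beta_4z^p}{\beta_3+\beta_5(1+z)^p}$$
decreases strictly from $\beta_{13}/\beta_{35}$ to $-\beta_4/\beta_5$ on $[0,\infty)$. This is clear where the numerator is non-negative, and elsewhere it follows on dividing the numerator and denominator by $z^p$. Hence there is a unique $z_0\ge0$ with $K(z_0)=\bar\alpha/\hat\alpha$. We define three critical flows:
$$Q_1=\begin{cases}(\bar\alpha/\beta_{13})^{1/p}&\text{if }\bar\alpha>0,\\ (-\bar\alpha/\beta_4)^{1/p}&\text{if }\bar\alpha\le0,\end{cases}\qquad
Q_2=(1+z_0)\left(\frac{\hat\alpha}{\beta_3+\beta_5(1+z_0)^p}\right)^{1/p},$$
$$Q_3=\begin{cases}(C_1/\mathcal B)^{1/p}+(C_2/\mathcal B)^{1/p}&\text{if }\mathcal B>0,\\ \infty&\text{if }\mathcal B\le0.\end{cases}$$
Lemma 2 will show that $C_2>0$ in the case where it is used.

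## 3. Equilibria in $N$ and $N^+$

Let $Q>0$ be the total flow, and let $h_1,h_2,g$ be the flows on $P_1,P_2,P_3$. The link flows are
$$f_1=h_1+g,\quad f_2=h_1,\quad f_3=g,\quad f_4=h_2,\quad f_5=h_2+g.$$
If $T_j$ is the travel time on $P_j$, then
$$T_1-T_3=\hat\alpha+\beta_2h_1^p-\beta_3g^p-\beta_5f_5^p,\qquad T_2-T_3=\bar\alpha+\beta_4h_2^p-\beta_3g^p-\beta_1f_1^p. \tag{3}$$

A flow is an equilibrium if every used path has the least travel time. Equilibria are the minimisers of the strictly convex potential $\sum_i\int_0^{f_i}t_i$ [1]. Hence the equilibrium is unique and depends continuously on $Q$ and on the coefficients. The travel times at equilibria in $N$ and $N^+$ are denoted by $T_{Eq}$ and $T^+_{Eq}$.

We compare the two networks by asking how much flow $N$ could carry at the travel time of $N^+$. Put
$$x(T)=\left(\frac{(T-\alpha_{12})_+}{\beta_{12}}\right)^{1/p},\qquad y(T)=\left(\frac{(T-\alpha_{45})_+}{\beta_{45}}\right)^{1/p},$$
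$$\Delta(Q)=x(T^+_{Eq})+y(T^+_{Eq})-Q .$$

**Lemma 1.** *In $N$, the time $T_{Eq}$ is the unique solution of $x(T)+y(T)=Q$. The numbers $\Delta(Q)$ and $T^+_{Eq}-T_{Eq}$ have the same sign. If $g=0$ at equilibrium in $N^+$, then $\Delta(Q)=0$.*

**Proof.** At equilibrium in $N$, the paths $P_1$ and $P_2$ carry the flows $x(T_{Eq})$ and $y(T_{Eq})$. The function $x+y$ is non-decreasing, and strictly increasing where it is positive. This gives the first two statements. An equilibrium of $N^+$ with $g=0$ is also an equilibrium of $N$. ∎

**Lemma 2.** *Assume (2), and consider the equilibrium in $N^+$. If $C_1\le0$ and $g>0$, then $\mathcal B<0$ and all three paths are used. If $C_1>0$, then $\mathcal B>0$ implies $C_2>0$, we have $Q_1\le Q_2<Q_3$, and the following hold.*

*(a) For $Q\le Q_1$, the only used path is $P_3$ if $\bar\alpha>0$, and $P_2$ if $\bar\alpha\le0$.*

*(b) For $Q_1\le Q\le Q_2$, we have $h_1=0$, $h_2=sQ$ and $g=(1-s)Q$, where $s\in[0,1]$ is the unique root of*
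$$\beta_{13}(1-s)^p-\beta_4s^p=\bar\alpha Q^{-p}. \tag{4}$$
*If $Q>Q_1$, then $0<s<1$. At $Q=Q_2$, we have $g>0$, $h_2/g=z_0$ and $T_1=T_2=T_3$.*

*(c) For $Q_2<Q<Q_3$, all three paths are used.*

*(d) For $Q\ge Q_3$, the used paths are $P_1$ and $P_2$.*

**Proof.** By (3), every flow satisfies
$$\begin{aligned}\beta_4(T_1-T_3)+\beta_5(T_2-T_3)&\le C_1-\mathcal Bh_1^p,\\ \beta_1(T_1-T_3)+\beta_2(T_2-T_3)&\le C_2-\mathcal Bh_2^p,\end{aligned} \tag{5}$$
with equality in each line exactly when $g=0$. At an equilibrium with $g>0$, the left-hand sides are non-negative, so
$$C_1>\mathcal Bh_1^p\quad\text{and}\quad C_2>\mathcal Bh_2^p. \tag{6}$$

Let $C_1\le0$ and $g>0$. Then (6) gives $\mathcal B<0$ and $h_1>0$. If $h_2=0$, then $T_2\ge T_3$ gives $\bar\alpha>0$. Hence $\hat\alpha>0$ and $C_1>0$, a contradiction. From now on, let $C_1>0$.

*Cases (a) and (b).* The system
$$g+h_2=Q,\qquad \beta_{13}g^p-\beta_4h_2^p=\bar\alpha \tag{7}$$
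has a non-negative solution exactly when $Q\ge Q_1$. The solution is unique, and both $g$ and $h_2$ increase strictly with $Q$. Together with $h_1=0$, it gives $T_2=T_3$, and
$$T_1-T_3=\hat\alpha-\beta_3g^p-\beta_5Q^p$$
decreases strictly with $Q$. For $Q=Q_2$, the pair $g=Q_2/(1+z_0)$, $h_2=z_0g$ solves (7) and gives $T_1=T_3$. Hence $Q_1\le Q_2$, and (b) follows.

At $Q_1$, the whole flow is on the path named in (a). By (3), that path remains a fastest one when $Q$ is reduced. This proves (a). Also, (6) at $Q_2$ shows that $C_2>0$ if $\mathcal B>0$.

*Case (c).* Let $Q>Q_2$. If $h_1=0$, then the flow is the equilibrium of the network without link 2, so it solves (7). But then $T_1<T_2=T_3$, which is impossible. Thus $h_1>0$.

Suppose that $h_2=0$. Then $T_1\le T_3$ gives $\hat\alpha<\beta_{35}g^p$. Hence $g>0$, and $T_3\le T_2$ gives $\bar\alpha>\beta_{13}g^p$. These two inequalities contradict (2), so $h_2>0$.

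Finally, if $g=0$, then $T_1=T_2\le T_3$, and (5) gives $C_j\le\mathcal Bh_j^p$ for $j=1,2$. Hence $\mathcal B>0$ and $Q\ge Q_3$.

*Case (d).* Let $\mathcal B>0$. Since $\beta_{12}C_1-\beta_{45}C_2=\alpha\mathcal B$, the flows $h_j=(C_j/\mathcal B)^{1/p}$ form the equilibrium of $N$ at $Q_3$. For $Q\ge Q_3$, both equilibrium flows in $N$ are at least as large, so $T_1=T_2\le T_3$ by (5). Thus they form the equilibrium of $N^+$ as well. As $h_1>0$ here, we have $Q_3>Q_2$. ∎

We shall use the power mean inequality [12]: a weighted power mean of two distinct positive numbers increases strictly with its order.

**Lemma 3.** *We have $\psi_j(0)=\rho_j^{1/p}$, and $\psi_j(z)\to\rho_j$ as $z\to\infty$. The function $\psi_j$ is strictly decreasing if $p>1$, constant if $p=1$, and strictly increasing if $p<1$. If $g>0$ at equilibrium in $N^+$, then*
$$\Delta(Q)\le g\,\big(\psi_1(h_1/g)+\psi_2(h_2/g)-1\big), \tag{8}$$
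*with equality when $T_1=T_2=T_3$.*

**Proof.** Let $M_k$ be the power mean of order $k$ of $1+z$ and $z$, with weights $\rho_j$ and $1-\rho_j$. Then $M_p=z+\rho_j+O(1/z)$ as $z\to\infty$. For $p\ne1$ and $z>0$, we have $\psi_j'(z)=(M_{p-1}/M_p)^{p-1}-1$, and $M_{p-1}<M_p$. This proves the statements about $\psi_j$. Further,
$$x(T^+_{Eq})\le x(T_1)=h_1+g\psi_1(h_1/g),\qquad y(T^+_{Eq})\le y(T_2)=h_2+g\psi_2(h_2/g).$$
Adding these inequalities gives (8), and equality holds in both if $T_1=T_2=T_3$. ∎

## 4. Braess' Paradox in $N$ and $N^+$

Braess' paradox occurs at the total flow $Q$ if $T^+_{Eq}>T_{Eq}$. Let $\Pi$ denote the set of all such $Q>0$. It is an open set, and its connected components will be called *paradox intervals*.

**Main Theorem.** *Let the five travel times be given by (1), with a common exponent $p$.*

*(a) If $0<p\le1$, there is at most one paradox interval, and it is bounded.*

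*(b) If $p>1$, there are at most two paradox intervals.*

*(c) For every $p>1$, there are coefficients for which there are exactly two.*

The next three theorems give the precise conditions. The first decides the question at a given total flow.

**Theorem 1.** *Assume (1) and (2). If $C_1\le0$, the paradox does not occur for any $Q$. If $C_1>0$, it occurs at $Q$ if and only if one of the following holds.*

*(a) $\bar\alpha>0$, $Q\le Q_1$ and*
$$\left(\frac{(\beta_{135}-\hat\alpha Q^{-p})_+}{\beta_{12}}\right)^{1/p}+\left(\frac{(\beta_{135}-\bar\alpha Q^{-p})_+}{\beta_{45}}\right)^{1/p}>1. \tag{9}$$

*(b) $Q_1<Q\le Q_2$ and the root $s$ of (4) satisfies*
$$\left(\frac{(\alpha Q^{-p}+\beta_4s^p+\beta_5)_+}{\beta_{12}}\right)^{1/p}+\left(\frac{\beta_4s^p+\beta_5}{\beta_{45}}\right)^{1/p}>1. \tag{10}$$

*(c) $Q_2<Q<Q_3$ and the equilibrium flows in $N^+$ satisfy $\psi_1(h_1/g)+\psi_2(h_2/g)>1$.*

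For $p=1$, the inequality in (c) is $\mathcal B>0$. Cases (a), (b) and (c) then correspond to Theorems 2, 3 and 1 of [23], and the mirror image of (b) corresponds to Theorem 4 there.

If $\alpha>0$ and $C_1>0$, then $\bar\alpha>\hat\alpha>0$. In this case, eliminating $Q$ by means of (4) turns the left-hand side of (10) into
$$F(s)=\left(\frac{\alpha\beta_{13}(1-s)^p+\hat\alpha\beta_4s^p+\bar\alpha\beta_5}{\bar\alpha\beta_{12}}\right)^{1/p}+\left(\frac{\beta_4s^p+\beta_5}{\beta_{45}}\right)^{1/p}.$$
As $Q$ increases from $Q_1$ to $Q_2$, the root $s$ increases from $0$ to $s_0=z_0/(1+z_0)$.

**Theorem 2.** *Assume (1), (2) and $C_1>0$.*

*(a) Let $p\le1$. If $\mathcal B\le0$, then $\Pi$ is empty. If $\mathcal B>0$, then $\Pi$ is a non-empty interval with upper end $Q_3$.*

*(b) Let $p>1$. Every paradox interval contains $Q_1$ or $Q_2$. There are two paradox intervals if and only if $\alpha>0$, $F(0)>1$, $F(s_0)>1$, and $F(s)\le1$ for some $0<s<s_0$.*

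*(c) Let $p>1$. If $\mathcal B\ge0$, then $[Q_2,Q_3)\subseteq\Pi\subseteq(0,Q_3)$. If $\mathcal B<0$, then $\Pi$ is bounded.*

Thus, under (2), the paradox persists for all large demands exactly when $p>1$, $\mathcal B=0$ and $C_1>0$.

**Theorem 3.** *Assume (1) and (2). For $p\le1$, the paradox occurs for some $Q$ if and only if $C_1>0$ and $\mathcal B>0$. For $p>1$, it occurs for some $Q$ if and only if $C_1>0$ and at least one of the following holds:*

*(i) $\bar\alpha>0$ and $\displaystyle\left(\frac{(\beta_{135}-\beta_{13}\hat\alpha/\bar\alpha)_+}{\beta_{12}}\right)^{1/p}+\rho_2^{1/p}>1$;*

*(ii) $\rho_1^{1/p}+\psi_2(z_0)>1$.*

*Moreover, for given $\beta_1,\dots,\beta_5$ and $p$, there are free flow times for which the paradox occurs if and only if*
$$\rho_1^{1/p^*}+\rho_2^{1/p^*}>1,\qquad\text{where } p^*=\max\{p,1\}. \tag{11}$$

The criterion of [22] for $p=1$ is that $\mathcal B$, $C_1$ and $C_2$ are all positive. This agrees with Theorem 3, because Lemma 2 makes $C_2>0$ automatic under (2). For $p>1$, condition (11) is strictly weaker than $\mathcal B>0$.

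The last theorem shows that the power form matters. A *shape* is a continuous unbounded function $\phi$ on $[0,\infty)$ with $\phi(0)=0$ and with a continuous positive derivative on $(0,\infty)$. A *$\phi$-network* is a generalised network in which each of the five links is a path of finitely many roads. Each road has a travel time $t^0+\eta\phi(f/\kappa)$, with its own constants $t^0\ge0$, $\eta>0$ and $\kappa>0$.

**Theorem 4.** *Let $\phi$ be a shape.*

*(a) Every $\phi$-network has at most one paradox interval if and only if $\phi$ is a multiple of $f^p$ with $0<p\le1$.*

*(b) If the functions $\phi(f/\kappa)$, $\kappa>0$, span a space of dimension at least $2n-1$, then some $\phi$-network has at least $n$ paradox intervals.*

In particular, linear functions are the only convex shapes for which the single range found in [23] is guaranteed. The shape $f+f^2+\dots+f^{2n-1}$ allows $n$ intervals, and the shape $e^f-1$ allows arbitrarily many. Part (a) is similar in spirit to the characterisation of power laws in [4], but concerns a different property.

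## 5. Symmetrical Networks, Larger Networks and an Example

The network is *symmetrical* if $t_1=t_5$ and $t_2=t_4$. The following result extends the bounds of Pas and Principio [18] to BPR functions. It shows that the return of the paradox cannot be observed in a symmetrical network.

**Corollary 1.** *Let the network be symmetrical, let $p>1$, and put $\gamma=\alpha_2-\alpha_{13}$. The paradox occurs for some $Q$ if and only if $\gamma>0$ and $\beta_2<(2^p-1)\beta_1$. In this case $\Pi=(q,q')$, where*
$$q=\left(\frac{\gamma}{2\beta_1+\beta_3-2^{-p}\beta_{12}}\right)^{1/p},$$
$$q'=\begin{cases}2\left(\dfrac{\gamma}{\beta_1-\beta_2}\right)^{1/p}&\text{if }\beta_1>\beta_2,\\[2mm] \infty&\text{if }\beta_1=\beta_2,\\[1mm] (1+2z)\left(\dfrac{\gamma}{\beta_3+\beta_1(1+z)^p-\beta_2z^p}\right)^{1/p}&\text{if }\beta_1<\beta_2,\end{cases}$$
*and $z$ is the root of $\psi_1(z)=1/2$.*

**Proof.** Here $\bar\alpha=\hat\alpha=\gamma$, $C_1=C_2=\gamma\beta_{12}$ and $\mathcal B=\beta_{12}(\beta_1-\beta_2)$. By Theorem 1, we may assume that $\gamma>0$. Then $z_0=0$ and $Q_1=Q_2$, so Theorem 2(b) leaves at most one interval. Both conditions in Theorem 3 become $2\rho_1^{1/p}>1$, which is $\beta_2<(2^p-1)\beta_1$.

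Equality in (9) gives $q$. If $\beta_1\ge\beta_2$, then $q'=Q_3$ by Theorem 2(c). Otherwise $q'$ is finite and exceeds $Q_2$. By symmetry, $h_1=h_2=zg$ at $q'$ for some $z$, and Lemma 3 gives $\psi_1(z)=1/2$. The equation $T_2=T_3$ determines $g$, and $q'=(1+2z)g$. ∎

For the standard exponent $p=4$, the condition $\beta_2<\beta_1$ of the linear theory is thus replaced by $\beta_2<15\beta_1$.

The results pass to some larger networks, and to elastic demand, by monotonicity.

**Corollary 2.** *Let $N/N^+$ satisfy (1).*

*(a) Let $G$ be obtained from $N$ by successive series and parallel compositions with two-terminal networks whose travel times are continuous, strictly increasing and unbounded. Let $G^+$ be $G$ with link 3 added. Then $G/G^+$ and $N/N^+$ have the same number of paradox intervals.*

*(b) Let the demand be a positive, continuous, non-increasing function of the travel time, and let $Q$ be the resulting equilibrium demand in $N$. Then link 3 raises the equilibrium travel time if and only if $Q\in\Pi$.*

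**Proof.** In all these networks, the equilibrium time is a continuous, strictly increasing and unbounded function of the total flow (see [6, 11]).

(a) It suffices to consider one composition applied to a pair $H/H^+$. A series composition adds the same amount to both equilibrium times. For a parallel composition without link 3, let $T$ be the equilibrium time and $u(Q)$ the flow through $H$. If $u(Q)=0$, the other part carries all of $Q$ at time $T$, so there is no paradox. Otherwise the paradox occurs exactly when $H^+$ carries less than $u(Q)$ at time $T$, that is, when it occurs in $H/H^+$ at $u(Q)$. On the set where it is positive, $u$ is an increasing homeomorphism onto $(0,\infty)$. Hence the number of intervals is unchanged.

(b) Let $Q^+$ be the equilibrium demand in $N^+$. If the travel time rises, then $Q^+\le Q$, so $T^+_{Eq}(Q)\ge T^+_{Eq}(Q^+)>T_{Eq}(Q)$. If it does not rise, then $Q^+\ge Q$, so $T^+_{Eq}(Q)\le T^+_{Eq}(Q^+)\le T_{Eq}(Q)$. ∎

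As a numerical example, take
$$t_1=1+30f^4,\quad t_2=32+2f^4,\quad t_3=1+2f^4,\quad t_4=34+15f^4,\quad t_5=1+f^4 .$$
Then $\bar\alpha=32$, $\hat\alpha=30$, $\alpha=2$, $\mathcal B=0$ and $Q_1=1$. Condition (2) holds and $C_1>0$. Since $K(1/2)=497/113>16/15$, we have $s_0>1/3$. Further,
$$F(s)=\left(\frac{32(1-s)^4+225s^4+16}{512}\right)^{1/4}+\left(\frac{15s^4+1}{16}\right)^{1/4},$$
so that
$$F(0)=\left(\tfrac3{32}\right)^{1/4}+\tfrac12>1,\qquad F(\tfrac13)=\left(\tfrac{2033}{41472}\right)^{1/4}+\left(\tfrac2{27}\right)^{1/4}<0.471+0.522<1 .$$
By Theorem 2(c), $[Q_2,\infty)\subseteq\Pi$. Hence there are two paradox intervals, and the second is unbounded. With rounded end points,
$$\Pi=(0.998,\;1.200)\cup(1.584,\;\infty).$$
With the same coefficients and $p=1$, the paradox would not occur at all.

## 6. Proof of the Theorems

By Lemma 1, $\Pi$ is the set where the continuous function $\Delta$ is positive. The main task is to find the direction in which $\Delta$ can cross zero. We use the familiar fact that derivatives of equilibrium flows behave as electrical currents [6, 13].

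In Lemmas 4 and 5, for links with positive flow we write
$$E_i=\beta_if_i^p,\qquad r_i=E_i/f_i,\qquad\text{so that } t_i'(f_i)=pr_i.$$
We also write $x=x(T^+_{Eq})$, $y=y(T^+_{Eq})$, $X=\beta_{12}x^p$ and $Y=\beta_{45}y^p$. If $x,y>0$ and $dT^+_{Eq}/dQ=pR$, then
$$\Delta'(Q)+1=R\left(\frac xX+\frac yY\right). \tag{12}$$
A change in the unit of flow does not affect $\Delta'$, so we may take $Q=1$ at the point under consideration.

**Lemma 4.** *Suppose that all three paths of $N^+$ are used at $Q$.*

*(a) If $p\ge1$, then $\Delta'(Q)\le0$.*

*(b) If $p<1$ and $\Delta(Q)=0$, then $\Delta'(Q)>0$.*

**Proof.** Near $Q$, the equilibrium is determined by $T_1=T_2=T_3$. The potential has a positive definite Hessian there, so the flows are differentiable in $Q$. Differentiating the equations shows that $R$ is the effective resistance between $a$ and $d$ when link $i$ has resistance $r_i$. By Thomson's principle [9], $R$ is the minimum of $\sum r_iu_i^2$ over signed unit flows $u$ from $a$ to $d$. Dropping the term $r_3u_3^2$ gives a lower bound, and imposing $u_3=0$ gives an upper bound:
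$$L:=\frac{r_1r_4}{r_{14}}+\frac{r_2r_5}{r_{25}}\;\le\;R\;\le\;\left(\frac1{r_{12}}+\frac1{r_{45}}\right)^{-1}. \tag{13}$$

Since $T_1=T_2=T^+_{Eq}$, we have $X=E_{12}$ and $Y=E_{45}$. Therefore
$$Xx^{-p}=\beta_{12}=E_1f_1^{-p}+E_2f_2^{-p}.$$
Thus $x$ is the power mean of order $-p$ of $f_1$ and $f_2$, with weights proportional to $E_1$ and $E_2$. The corresponding harmonic mean is $X/r_{12}$. Similarly, $y$ is the mean of order $-p$ of $f_4$ and $f_5$, and the harmonic mean is $Y/r_{45}$.

(a) For $p\ge1$, we obtain $x/X\le1/r_{12}$ and $y/Y\le1/r_{45}$. The result follows from (12) and (13).

(b) Take $Q=1$, so that $x+y=f_1+f_4=f_2+f_5=1$. The statement is invariant under reversal of the links, and (2) is not used here. We may therefore assume that $X\le Y$. It is enough to prove
$$L\left(\frac xX+\frac yY\right)>1. \tag{14}$$
As $p<1$, the means $x$ and $y$ exceed the harmonic means:
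$$x>\frac X{r_{12}}=h_1+g\frac{r_1}{r_{12}},\qquad y>\frac Y{r_{45}}=h_2+g\frac{r_5}{r_{45}}.$$
Adding, we get $r_1/r_{12}+r_5/r_{45}<1$, that is,
$$r_1r_5<r_2r_4. \tag{15}$$
Also, $y$ is at most the arithmetic mean $(E_4f_4+E_5f_5)/Y$, and so
$$xY\ge E_4f_1+E_5f_2. \tag{16}$$
Finally, Lemma 3 and $\Delta(Q)=0$ give $\rho_1+\rho_2>1$. Hence $\mathcal B>0$. Since $f_1>f_2$ and $f_5>f_4$, it follows that $E_1E_5>E_2E_4$.

*Case 1: $r_1E_5<r_2E_4$.* We have $L=E_4/w_1+E_5/w_2$, where
$$w_1=f_4+f_1E_4/E_1,\qquad w_2=f_5+f_2E_5/E_2.$$
By the Cauchy–Schwarz inequality, $L\ge Y^2/(E_4w_1+E_5w_2)$. Using
$$\frac YX-\frac{E_4}{E_1}=\frac{E_1E_5-E_2E_4}{E_1X},\qquad \frac{E_5}{E_2}-\frac YX=\frac{E_1E_5-E_2E_4}{E_2X},$$
we obtain
$$E_4w_1+E_5w_2=Y+(E_4f_1+E_5f_2)\left(\frac YX-1\right)-\frac{E_1E_5-E_2E_4}{X}\left(\frac{E_4}{r_1}-\frac{E_5}{r_2}\right).$$
The subtracted term is positive. By (16) and $X\le Y$,
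$$E_4w_1+E_5w_2<Y+xY\left(\frac YX-1\right)=Y^2\left(\frac xX+\frac yY\right),$$
and (14) follows.

*Case 2: $r_1E_5\ge r_2E_4$.* The expression $x/X+(1-x)/Y$ is non-decreasing in $x$, and $x>X/r_{12}$. Since $r_{12}-X=r_1f_4+r_2f_5$ and $Y=r_4f_4+r_5f_5$,
$$\frac xX+\frac yY\ge\frac{Y+r_{12}-X}{r_{12}Y}=\frac{r_{14}f_4+r_{25}f_5}{r_{12}Y}.$$
Now
$$\begin{aligned}L(r_{14}f_4+r_{25}f_5)-r_{12}Y&=(r_2r_4-r_1r_5)\left(\frac{r_1f_5}{r_{14}}-\frac{r_2f_4}{r_{25}}\right)\\&=\frac{(r_2r_4-r_1r_5)(r_1r_2g+r_1E_5-r_2E_4)}{r_{14}r_{25}}.\end{aligned}$$
This is positive by (15), which proves (14). ∎

Let (2) hold and $C_1>0$. Substituting the equilibria of Lemma 2 into the definition of $\Delta$ gives
$$1+\frac{\Delta(Q)}Q=\begin{cases}\text{the left-hand side of (9)}&\text{if }\bar\alpha>0\text{ and }Q\le Q_1,\\ \text{the left-hand side of (10)}&\text{if }Q_1\le Q\le Q_2.\end{cases} \tag{17}$$
Indeed, $T^+_{Eq}=\alpha_{135}+\beta_{135}Q^p$ in the first case, and $T^+_{Eq}=\alpha_{45}+(\beta_4s^p+\beta_5)Q^p$ in the second.

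**Lemma 5.** *Assume (2) and $C_1>0$. Let $Q\le Q_2$ be a total flow with $g>0$ and $\Delta(Q)=0$. If $Q\le Q_1$, or $\alpha\le0$, or $p\le1$, then the left derivative of $\Delta$ at $Q$ is positive.*

**Proof.** Suppose first that $Q\le Q_1$. Then $\bar\alpha>0$ and $\hat\alpha>0$. Each term on the left of (9) is non-decreasing in $Q$ and has a positive derivative where it is positive. At least one term is positive, so the result follows from (17).

Now let $Q_1<Q\le Q_2$, and take $Q=1$. Then $h_1=0$, $g+h_2=1$, $f_5=1$ and $Y=E_{45}$. As in Lemma 4, $y$ is the mean of order $-p$ of $h_2$ and $1$, with weights proportional to $E_4$ and $E_5$. Hence $y<1$ and $x=1-y>0$. It follows that $X-Y=\alpha$. Moreover, $T^+_{Eq}\le T_1$ gives $X\le E_1$.

Put $r=X/g$, so that $r<r_{13}$. Differentiating (7), we find that the left derivative of $T^+_{Eq}$ is $pR$, where
$$R=r_5+\frac{r_{13}r_4}{r_{13}+r_4}>r_5+\frac{rr_4}{r+r_4}=:L.$$
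By (12), it suffices to show that $L(x/X+y/Y)\ge1$.

*Case 1: $\alpha\le0$.* Here $X\le Y$. Comparing $y$ with the arithmetic mean gives $xY\ge gE_4$. Write $L=E_5+E_4/w$, where $w=h_2+gE_4/X$. By the Cauchy–Schwarz inequality, $L\ge Y^2/(E_5+E_4w)$. Also,
$$E_5+E_4w=Y+gE_4\left(\frac{E_4}X-1\right)\le Y+xY\left(\frac YX-1\right)=Y^2\left(\frac xX+\frac yY\right),$$
as required.

*Case 2: $\alpha>0$ and $p\le1$.* Here $X>Y$, so $(1-y)/X+y/Y$ increases with $y$. Comparing $y$ with the harmonic mean gives $y\ge Y/r_{45}=1-gr_4/r_{45}$. Therefore
$$\frac xX+\frac yY\ge\frac{gr_4}{Xr_{45}}+\frac1{r_{45}}=\frac{r+r_4}{r\,r_{45}}.$$
Since $L\ge r\,r_{45}/(r+r_4)$, the result follows. ∎

**Proof of Theorem 1.** Let $C_1\le0$, and suppose that $(q,q')$ is a paradox interval. By Lemmas 1 and 2, $\mathcal B<0$ and all three paths are used throughout this interval. If $p\le1$, then Lemma 3 gives $\Delta\le g(\rho_1+\rho_2-1)<0$, a contradiction.

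If $p>1$, then $\Delta$ is non-increasing on $(q,q')$ by Lemma 4(a). However, $\Delta(Q)\to0$ as $Q\downarrow q$. This follows from continuity if $q>0$, and from the bound $\Delta\le g\le Q$ given by Lemma 3 if $q=0$. Thus $\Delta$ cannot be positive on $(q,q')$.

Now let $C_1>0$. The paradox requires $g>0$. By Lemma 2, this holds exactly in the ranges listed in (a)–(c). The conditions in (a) and (b) follow from (17), and the condition in (c) follows from Lemma 3. ∎

**Proof of Theorem 2.** By Lemma 2, the set of total flows with $g>0$ is an interval with upper end $Q_3$, and it contains $\Pi$. Hence, if a paradox interval has upper end $q'<Q_3$, then $g>0$ and $\Delta=0$ at $q'$. Moreover, $\Delta$ cannot have a positive left derivative at $q'$.

(a) If $\mathcal B\le0$, then $\Pi$ is empty by Lemma 3. Let $\mathcal B>0$. As $Q\uparrow Q_3$, we have $g\to0$, while $h_1$ and $h_2$ have positive limits. Hence
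$$\psi_1(h_1/g)+\psi_2(h_2/g)\to\rho_1+\rho_2>1,$$
and $\Pi$ is non-empty.

By Lemma 5, no paradox interval has its upper end in $(0,Q_2]$. None has its upper end in $(Q_2,Q_3)$ either. For $p<1$ this follows from Lemma 4(b), and for $p=1$ the whole of $(Q_2,Q_3)$ lies in $\Pi$ by Lemma 3. Thus every paradox interval ends at $Q_3$, and there is only one.

(b) Suppose that a paradox interval $(q,q')$ contains neither $Q_1$ nor $Q_2$. There are three possibilities.

*Case 1: $q'\le Q_1$.* This contradicts Lemma 5.

*Case 2: $Q_1\le q<q'\le Q_2$.* Lemma 5 forces $\alpha>0$. Then $Q_1>0$, and $1+\Delta/Q=F(s)$ on $[Q_1,Q_2]$. Each of the two terms of $F$ is a weighted $\ell_p$-norm of a vector that is affine in $s$, so $F$ is convex. But $F$ equals $1$ at the values of $s$ corresponding to $q$ and $q'$, and exceeds $1$ between them. This is impossible.

*Case 3: $q\ge Q_2$.* Then $\Delta(q)=0$, and $\Delta$ is non-increasing on $[q,q')$ by Lemma 4(a). This is again impossible.

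Hence every paradox interval contains $Q_1$ or $Q_2$. There are two intervals exactly when $Q_1,Q_2\in\Pi$ and some point between them is not in $\Pi$. In that event the first interval ends in $(Q_1,Q_2)$, so $\alpha>0$ by Lemma 5. By (17), these conditions are equivalent to the stated ones.

(c) Let $\mathcal B\ge0$. On $[Q_2,Q_3)$ we have $g>0$ and $T_1=T_2=T_3$. Lemma 3 gives $\Delta>g(\rho_1+\rho_2-1)\ge0$ there. Also, $\Delta=0$ for $Q\ge Q_3$.

Let $\mathcal B<0$. Divide all flows by $Q$ and all times by $Q^p$. This gives a network with unit total flow and free flow times $\alpha_iQ^{-p}$, which tend to $0$ as $Q\to\infty$. In the limiting network, the potential at equilibrium equals the equilibrium time divided by $p+1$. The equilibrium of $N$ uses both paths, and by (5) it satisfies
$$\beta_{45}(T_1-T_3)=-\mathcal Bh_1^p>0.$$
Hence it does not minimise the potential in $N^+$, and $T^+_{Eq}<T_{Eq}$ in the limit. By continuity, the same inequality holds for all large $Q$. ∎

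**Proof of Theorem 3.** For $p\le1$, apply Theorems 1 and 2(a). For $p>1$ and $C_1>0$, Theorem 2(b) shows that $\Pi$ is non-empty exactly when it contains $Q_1$ or $Q_2$. By Theorem 1(a), $Q_1\in\Pi$ is equivalent to (i). By Lemma 2(b) and Lemma 3, $Q_2\in\Pi$ is equivalent to (ii).

The necessity of (11) follows from (8), because $\psi_j\le\rho_j^{1/p^*}$. For sufficiency, take $\alpha_1=\alpha_3=\alpha_5=0$, $\alpha_2=\beta_{35}$ and $\alpha_4=\beta_{13}$. Then (2) holds with equality, $C_1>0$ and $z_0=0$. Condition (11) is now the same as $\mathcal B>0$ if $p\le1$, and the same as (ii) if $p>1$. ∎

**Proof of the Main Theorem.** Parts (a) and (b) follow from Theorems 1 and 2. For (c), fix $p>1$ and put
$$m(s)=\left(\frac{1+s^p}2\right)^{1/p}.$$
This function is strictly convex on $[0,1]$, with $m(0)<1$, $m(1)=1$ and $m(1/2)>3/4$. Hence we can choose $\lambda$ such that
$$0<1-m(0)<\lambda<2\big(1-m(1/2)\big)<1/2 .$$
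For $M\ge2$, let
$$\alpha_1=\alpha_3=\alpha_5=0,\qquad\alpha_2=1-\lambda^p,\qquad\alpha_4=1,$$
$$\beta_1=2M,\qquad\beta_2=\beta_3=M,\qquad\beta_4=\beta_5=1.$$
Then $\bar\alpha=1$, $\hat\alpha>1/2$ and $\alpha=\lambda^p>0$. Condition (2) holds, $C_1>0$ and $\mathcal B=M>0$. We have
$$F(s)=\left(\lambda^p(1-s)^p+\frac{\hat\alpha s^p+1}{3M}\right)^{1/p}+m(s).$$
Thus $F(0)>\lambda+m(0)>1$, and $F(s_0)>1$ by Theorem 2(c). As $M\to\infty$,
$$K(1)=\frac{3M-1}{M+2^p}\to3>\frac{\bar\alpha}{\hat\alpha},\qquad F(1/2)\to\frac\lambda2+m(1/2)<1 .$$
For large $M$, we therefore have $s_0>1/2$ and $F(1/2)<1$. By Theorem 2(b), there are exactly two paradox intervals. ∎

For Theorem 4 we need a version of the classical formula for the effect of a small flow on a new route (compare [7, 19] and [23, Lemma 2(g)]).

**Lemma 6.** *Let $t_1,t_2,t_4,t_5$ be link functions of a $\phi$-network. Consider finitely many total flows, at each of which the equilibrium of $N$ has positive path flows $x,y$ and*
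$$D=t_1'(x)t_5'(y)-t_2'(x)t_4'(y)\ne0.$$
*Add a constant $A$ to $t_2$ and $t_4$, and put $t_3=M\phi$. If $A$ and then $M$ are chosen large enough, $T^+_{Eq}-T_{Eq}$ has the sign of $D$ at each of these total flows.*

**Proof.** The constant $A$ does not change the flows in $N$. For large $A$, the path $P_3$ is strictly faster than $P_1$ and $P_2$ at each of the given equilibria. Hence $g>0$ in $N^+$ for every $M$.

Since $M\phi(g)\le t_1(Q)+t_2(Q)$, we have $g\to0$ as $M\to\infty$. Every limit point of $(h_1,h_2)$ is an equilibrium of $N$, so $(h_1,h_2)\to(x,y)$. For large $M$, all three paths are therefore used. Put $\delta=f_1-x$. By the mean value theorem,
$$T^+_{Eq}-T_{Eq}=k_1\delta+k_2(\delta-g)=-k_4\delta+k_5(g-\delta),$$
where $k_1,k_2,k_4,k_5$ tend to $t_1'(x),t_2'(x),t_4'(y),t_5'(y)$ respectively. Eliminating $\delta$ gives
$$T^+_{Eq}-T_{Eq}=g\,\frac{k_1k_5-k_2k_4}{k_{1245}},$$
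and the result follows. ∎

**Proof of Theorem 4.** We use twice the fact that $\ell$ linearly independent functions have a non-singular matrix of values at some $\ell$ points. At those points, a linear combination of the functions can take any prescribed values.

(a) If $\phi$ is a multiple of a power, apply the Main Theorem. Suppose that it is not. Then $v(f)=\phi(f/\kappa)$ is not proportional to $\phi$ for some $\kappa$. Indeed, otherwise $\phi/\phi(1)$ would be continuous and multiplicative, and hence a power. Put $w=\phi+v$ and
$$S(\tau)=\frac{\phi'(w^{-1}(\tau))}{w'(w^{-1}(\tau))},\qquad\tau>0.$$
The function $S$ is non-constant and takes values in $(0,1)$.

We claim that $1$, $S(\tau)$ and $S(\theta\tau)$ are linearly independent for some $\theta>0$. If not, then $S(\theta\tau)=a_\theta+b_\theta S(\tau)$ for every $\theta$. The functions $S(\theta\tau)$ and $S(\tau)$ have the same bounded range, so $|b_\theta|=1$. Hence $b_\theta=b_{\sqrt\theta}^2=1$, and then $a_\theta=0$. This makes $S$ constant, a contradiction.

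Fix such a $\theta$. Choose $\tau_1<\tau_2<\tau_3$ and $\lambda_0,\lambda_1,\lambda_2$ so that
$$\sigma(\tau)=\lambda_0+\lambda_1S(\tau)-\lambda_2S(\theta\tau)$$
has the signs $+,-,+$ at these points. After scaling, we may assume that all $|\lambda_i|<1/4$. Define
$$t_1=(\tfrac12+\lambda_0)w+\lambda_1\phi,\qquad t_2=w-t_1,\qquad t_4=\frac{w/2+\lambda_2\phi}{\theta},\qquad t_5=\frac w\theta-t_4 .$$
Each of these functions is a positive combination of $\phi$ and $v$, so it is the travel time of a path of two roads.

When $T_{Eq}=\tau$, the flows in $N$ are $x=w^{-1}(\tau)$ and $y=w^{-1}(\theta\tau)$. Thus the total flow increases with $\tau$, and $D$ has the sign of
$$\frac{t_1'(x)}{t_1'(x)+t_2'(x)}-\frac{t_4'(y)}{t_4'(y)+t_5'(y)}=\sigma(\tau).$$
Lemma 6 gives a $\phi$-network with at least two paradox intervals.

(b) Let $\phi_1,\dots,\phi_{2n-1}$ be linearly independent functions of the form $\phi(f/\kappa)$. They vanish at $0$, so their derivatives are independent too. Choose $0<x_1<\dots<x_{2n-1}$ and numbers $\lambda_k$ such that
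$$\sum_k\lambda_k\phi_k'(x_j)=(-1)^{j+1}\qquad\text{for all } j.$$
Take $\Lambda>\max_k|\lambda_k|$ and put
$$t_1=t_5=\sum_k(\Lambda+\lambda_k)\phi_k,\qquad t_2=t_4=\Lambda\sum_k\phi_k .$$
At $Q=2x_j$, both paths of $N$ carry the flow $x_j$, and $D=t_1'(x_j)^2-t_2'(x_j)^2$ has the sign $(-1)^{j+1}$. By Lemma 6, there is a $\phi$-network in which the paradox occurs at $2x_j$ for odd $j$ and does not occur for even $j$. It has at least $n$ paradox intervals. ∎

## 7. Conclusions and Further Research

The conditions of Zverovich and Avineri [23] have been extended from linear travel times to BPR functions with any common exponent. The single range of paradoxical demand survives for $p\le1$. For $p>1$, the sharp bound is two ranges, and testing the two flows $Q_1$ and $Q_2$ decides whether the paradox occurs at all. The second range requires asymmetry. When it is present, the disappearance of the paradox at one level of demand does not mean that the link is harmless at higher levels.

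Some cases remain open. We have not determined the largest number of paradox intervals when the five links have different exponents, or when fixed external flows are present and $p\neq1$. In view of Theorem 4, it is also natural to ask whether the powers are the only convex shapes that never give more than two intervals.
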